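# A Short Analysis of Learning-Augmented Range Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Range queries on spatial data tend to revisit the same places, so an index can profit from a forecast of where they will fall. The learning-augmented skip quadtree LASQ (Anonymous, 2026) uses such a forecast safely. Its expected query cost obeys a cross-entropy bound, and it remains $O(\log n)$ however poor the forecast is. The structure takes $O(n)$ expected space and $O(n\log n)$ expected preprocessing time. The original proof of these guarantees uses more than twenty lemmas.

We prove the same theorem, for the same structure and query algorithm, with five short lemmas and one elementary counting fact. The main observation is that a critical cube is identified by the cells it contains in a single constant-size grid laid over the query. This removes the volume estimates and the separate treatment of large cubes. It also shows that query regions need not be convex.

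## 1 Introduction

Many tasks on spatial data ask for the total weight of the stored points in a given region. If points near the boundary of the region may be either counted or ignored, linear space and logarithmic query time suffice in every fixed dimension (Arya & Mount, 2000). The skip quadtree of Eppstein et al. (2005) achieves this by reducing a query to searches for a few *critical cubes* of a compressed quadtree.

Anonymous (2026) made this structure sensitive to the workload. Their LASQ is given a prediction of how often each cube is critical, and it stores the cubes with large predictions near the top of the hierarchy. Their main result (Theorem 14 there) says that LASQ is both *consistent* and *robust*: good predictions give an entropy-like query cost, and bad ones still give logarithmic cost.

The main geometric difficulty is to show that a query has $O(1)$ critical cubes. Eppstein et al. charge critical cubes to disjoint parts of the annulus around the query, but Anonymous (2026, Appendix A.2) shows that these parts can have too little volume. The repair given there counts small cubes scale by scale. For large cubes it introduces a second notion of criticality and bounds the depth and branching of a forest, using separating hyperplanes for the depth.

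In this paper, we count grid cells instead of measuring volume. A cell that barely touches the query counts as much as one inside it, so thin intersections cause no difficulty and cubes of all sizes are handled together. We also shorten the analysis of the search, the space and the construction.

### 1.1 Contributions

We give a complete proof of the main theorem of Anonymous (2026), restated as Theorem 6. The only result we import is the classical construction of a compressed quadtree, which the original proof also uses.

- **One grid counts all critical cubes.** Critical cubes correspond to distinct members of a laminar family on $O(1)$ grid cells (Lemma 8). This paragraph-long argument replaces their Lemma 25, Corollary 26, Definition 27 and Lemmas 29–31.
- **A direct search bound.** We describe each level as a set of lowest common ancestors, and we index it by a class and a height within that class. The random boundaries between classes then drop out of the probability calculation, and the cost of a level is at most a waiting time for two successes (Lemmas 9 and 13).
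- **Space without summing over classes.** Only $O(\sqrt n)$ cubes lie outside the last class, so we can charge each of them for every level (Lemma 10). The doubly exponential sums of their Lemmas 36 and 44 are not needed.
- **No convexity.** The same proof covers query regions of any shape (§ 5).

### 1.2 Related work

**Approximate range searching.** Arya & Mount (2000) obtain query time $O(\log n+\varepsilon^{-d})$ for general bounded ranges and $O(\log n+\varepsilon^{1-d})$ for convex ones, using packing arguments. Eppstein et al. (2005, § 5) already group the stabbing cubes into paths with equal intersection with the query, and they consider the inclusion tree of the critical cubes. Lemma 8 is a discrete version of their counting argument.

**Skip structures.** Reading a search path backwards is due to Pugh (1990). Eppstein et al. (2005, Lemma 2) observe that two surviving branches keep their lowest common ancestor in the next level. Anonymous (2026, Lemma 40) adapts this to LASQ by choosing one marked cube for each node of the path. Lemma 13 is a shorter form of that argument.

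**Learning-augmented search structures.** The doubly exponential frequency classes of LASQ, and the geometric sum of search costs over them, come from Zeynali et al. (2024). Finding a critical cube is also a case of searching for a vertex in a tree. That problem has been studied with known distributions (Berendsohn et al., 2023) and with predicted ones (Dinitz & Dong, 2026). Those works use centroids, so their bounds concern different structures from LASQ.

## 2 Preliminaries

This section and the next recall the setting of Anonymous (2026).

### 2.1 Problem statement

Fix $d\ge2$ and $\varepsilon\in(0,1)$. After scaling, the input is a set $S\subset[0,1)^d$ of $n\ge2$ points with nonnegative weights. We write $W(Y)$ for the total weight of $S\cap Y$. Logarithms are to base 2.

**Definition 1 (Weighted range-sum query).** A query is a pair $(v,w)$ with $v\in\mathbb R^d$ and $w\ge0$. Let $R$ and $B$ be the closed balls about $v$ of radii $w$ and $(1+\varepsilon)w$. An answer is *correct* if it lies between $W(R)$ and $W(B)$.

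The set $B$ is written $R\cup A$ in the original paper.

### 2.2 Compressed quadtrees and critical cubes

All cubes are dyadic, that is, of the form $\prod_j[a_js,(a_j+1)s)$ with integers $a_j$ and with $s$ an integer power of two. Any two cubes are nested or disjoint. We use the standard bound on laminar families in the following form.

**Fact 2 (Laminar count).** *Let $Z$ be a finite nonempty set of cubes, and put $Z[y]:=\{z\in Z: z\subseteq y\}$. As $y$ ranges over all cubes, $Z[y]$ takes fewer than $2|Z|$ nonempty values.*

*Proof.* These sets are pairwise nested or disjoint. Together with the singletons, they form a forest under inclusion with $|Z|$ leaves, in which every internal node has at least two children. □

The *compressed quadtree* $Q_0$ consists of the root $[0,1)^d$ and all its subcubes that have points of $S$ in at least two of their $2^d$ quadrants. A cube $q\in Q_0$ has one child for each quadrant that meets $S$. This child is the point in the quadrant if there is only one, and otherwise it is the largest cube of $Q_0$ in the quadrant. The children of $q$ are disjoint and cover $S\cap q$, and $Q_0$ has at most $n$ cubes.

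The *ancestors* of $q$ are the cubes of $Q_0$ that contain it, including $q$ itself. We write $a\vee b$ for the lowest common ancestor of $a,b\in Q_0$.

For fixed $d$, the tree $Q_0$ can be built in $O(n\log n)$ time (Bern et al., 1993). This holds in the usual model for quadtrees, with constant-time floor and bit operations on coordinates; see de Berg et al. (2026) for a discussion of that model.

**Definition 3 (Stabbing and critical cubes).** Fix a query. A cube or point $y$ of the tree is *in* if $y\subseteq B$. It is *out* if it is not in and misses $R$. Otherwise it is *stabbing*, which a point never is. The *trace* of $y$ is $y\cap B$. A stabbing cube is *critical* if none of its stabbing children has the same trace.

## 3 The Learning-Augmented Skip Quadtree

### 3.1 Prediction model

Queries come from a distribution $\mathcal Q$, independently of the random choices in the construction. For $u\in Q_0$, let $f_u$ be the probability that $u$ is critical.

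**Assumption 4 (Predictions).** Each $u\in Q_0$ has a prediction $\hat f_u\in[0,1]$ that can be read in $O(1)$ time, and $\sum_u\hat f_u\le\Lambda$ for a constant $\Lambda\ge1$.

The original paper fixes one particular $\Lambda$, depending on $d$ and $\varepsilon$. We allow any constant. With $\log(1/0)=\infty$, define
$$\ell(u):=\min\{\log(1/\hat f_u),\log n\},\qquad H_n(f,\hat f):=\sum_u f_u\,\ell(u),\qquad H(f,\hat f):=\sum_u f_u\log(1/\hat f_u).$$

### 3.2 Frequency classes

Fix constants $\theta,\rho\in(0,1)$. Let $\tau_c:=\theta^{2^c}$, and let $K$ be the least $c\ge0$ with $\tau_c<n^{-1/2}$. The *class* $c(u)$ of a cube is the least $c<K$ with $\hat f_u\ge\tau_c$. If there is none, then $c(u)=K$.

### 3.3 Construction

Each $u\in Q_0$ draws an independent integer $X_u\ge0$ with $\Pr[X_u\ge t]=\rho^t$. The classes are stacked in the order $K,K-1,\dots,0$ by giving each cube the *depth*
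$$D_u:=\beta_{c(u)}+X_u,\qquad\text{where}\quad \beta_K:=0,\quad \beta_c:=1+\max\big(\{0\}\cup\{D_y:c(y)>c\}\big)\ \text{ for } c<K .$$
Let $h:=\max_u D_u$. The cubes *marked* at level $i$ are $M_i:=\{u:D_u\ge i\}$.

**Definition 5 (Levels).** For $M\subseteq Q_0$, let
$$T(M):=\{\text{root}\}\cup\{a\vee b: a,b\in M\}.$$
The parent of a non-root node is its nearest proper ancestor in $T(M)$. LASQ consists of the trees $Q_i:=T(M_i)$ for $0\le i\le h$.

The levels are nested, and $M_i\subseteq Q_i$ because $a=b$ is allowed. Each node links to its copies one level down and in $Q_0$. Each cube $u$ of $Q_0$ also stores $W(u)$ and its point children.

These are the levels of the original Definitions 12 and 13. There, a non-root cube is kept if it is marked or if two of its quadrants contain kept cubes. A minimal kept cube in a quadrant must be marked, so the second condition says that two quadrants contain marked cubes. This gives $T(M_i)$. In both descriptions a node has one child for each quadrant containing marked cubes, namely their lowest common ancestor.

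### 3.4 Range search query algorithm

Given a stabbing cube $u$, call a cube of $Q_0$ *good* if it is stabbing and contains $u\cap B$. A query returns Sum(root).

```
Sum(u):
    if u is in:  return W(u)
    if u is out: return 0
    q ← FindCritical(u)
    return the total of Sum(z) over the children z of q in Q_0

FindCritical(u):
    i ← h;  x ← root
    loop:
        while x has a good child y in Q_i:  x ← y
        if i = 0 or x has no good child in Q_0:  return x
        i ← i − 1
```

This is the original Algorithm 1, with its work list written as a recursion. Both forms make the same calls to FindCritical and add the same weights. Every test takes $O(1)$ time. In particular, $y\supseteq u\cap B$ means that the ball $B$ misses $u\setminus y$, which is a union of at most $2d$ boxes.

## 4 Analysis

We state the theorem and derive it from four lemmas, which are proved in full in Appendix A. Hidden constants depend only on $d,\varepsilon,\theta,\rho$ and $\Lambda$.

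**Theorem 6 (Main result; Anonymous, 2026, Theorem 14).** *For all predictions satisfying Assumption 4, the following hold.*

1. *LASQ takes $O(n\log n)$ expected time to build and occupies $O(n)$ expected space.*
2. *It answers every query correctly.*
3. *For a query drawn from $\mathcal Q$, the expected cost is $O(1+H_n(f,\hat f))$, and hence $O(1+H(f,\hat f))$.*
4. *For each fixed query, the expected cost is $O(\log n)$.*

**Correctness.** The goodness test is an ancestor test for one target cube, and passing to that cube does not change the trace.

**Lemma 7 (Correctness).** *Fix a query.*

*(a) For each stabbing cube $u$, exactly one critical cube $q=\mathrm{crit}(u)$ has the same trace as $u$. It lies in $u$, and its ancestors are exactly the good cubes.*

*(b) On every level $i$ that it enters, FindCritical$(u)$ stops at the lowest ancestor of $q$ in $Q_i$. It returns $q$, and it enters no level below $D_q$.*

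*(c) Sum(root) is a correct answer, and no two of its calls to FindCritical return the same cube.*

Proof in Appendix A.1.

**Few critical cubes per query.** Every stabbing cube is a union of cells of one grid of side about $\varepsilon w/\sqrt d$. Only $O(1)$ of these cells meet $B$, so only $O(1)$ traces are possible.

**Lemma 8 (Critical cubes per query).** *Every query has at most $C:=2(4\sqrt d/\varepsilon+2)^d$ critical cubes.*

Proof in Appendix A.2.

**Cost of one search.** Class $c$ contributes $O(2^c)$ levels in expectation, and the search visits at most $2/\rho$ nodes per level in expectation.

**Lemma 9 (Search cost).** *We have $\mathbb E[h]=O(\log n)$. For a fixed query and stabbing cube $u$, FindCritical$(u)$ takes $O(1+\ell(\mathrm{crit}(u)))$ expected time.*

Proof in Appendix A.3.

**Space and construction.** All but $O(\sqrt n)$ cubes have constant expected depth, and one traversal of $Q_0$ builds a level.

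**Lemma 10 (Space and construction).** *LASQ has expected size $O(n)$ and expected construction time $O(n\log n)$.*

Proof in Appendix A.4.

*Proof of Theorem 6.* Part 1 is Lemma 10, and part 2 is Lemma 7(c).

Fix a query. By Lemma 7, the calls to FindCritical do not depend on the random depths, and they return distinct critical cubes. The remaining work is $O(1)$, plus $O(2^d)$ per call. By Lemmas 8 and 9, the expected cost is therefore
$$O\Big(1+\sum_{q\text{ critical}}\big(1+\ell(q)\big)\Big)=O\Big(1+\sum_{q\text{ critical}}\ell(q)\Big).$$
The last sum is at most $C\log n$, which gives part 4. Its mean over $\mathcal Q$ is $\sum_q f_q\,\ell(q)=H_n(f,\hat f)\le H(f,\hat f)$, which gives part 3. □

## 5 Extensions

Anonymous (2026, Theorem 21) extends the guarantees to convex regions. Our proof makes no use of convexity.

**Theorem 11 (Arbitrary query regions).** *Let each query be a nonempty set $R$ of diameter at most $2w$, with $B:=\{x:\operatorname{dist}(x,R)\le\varepsilon w\}$. If the tests in § 3.4 take $O(1)$ time, then Theorem 6 still holds.*

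*Proof.* Beyond the inclusion $R\subseteq B$, only Lemma 8 uses the geometry of the query. Its proof needs $B$ to have diameter at most $4w$, and every point outside $B$ to be more than $\varepsilon w$ from $R$. Both conditions hold here. □

The constant in Lemma 8 is $O(\varepsilon^{-d})$, whereas the original analysis obtains $O(\varepsilon^{1-d})$. This does not affect the main theorem, in which $\varepsilon$ is fixed. Adding the usual packing estimate (their Lemma 25) recovers the smaller exponent.

**Proposition 12 (Sharper count for balls).** *A ball query has $O(\varepsilon^{1-d})$ critical cubes, where the hidden constant depends only on $d$.*

*Proof.* If $w=0$, there is at most one nonempty trace, so assume $w>0$. Apply the argument of Appendix A.2 to the critical cubes of side at least $w$, taking for $s$ the least power of two with $s\ge w$. It shows that there are fewer than $2\cdot6^d$ of them.

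A stabbing cube of side $\sigma<w$ meets the sphere $\partial R$, so it lies within distance $\sigma\sqrt d$ of that sphere. This neighborhood has volume $O(w^{d-1}\sigma)$, so there are $O((w/\sigma)^{d-1})$ such cubes. Summing over the powers of two $\sigma\ge\varepsilon w/\sqrt d$ gives $O(\varepsilon^{1-d})$. □

## A Omitted proofs

### A.1 Correctness of the query algorithm

*Proof of Lemma 7.* (a) The good cubes all contain the nonempty set $u\cap B$, so they form a chain. This chain includes $u$ and is closed under taking ancestors. It therefore consists of the ancestors of its smallest member $q$. Since $u\cap B\subseteq q\subseteq u$, the cubes $q$ and $u$ have the same trace.

Any stabbing cube $y$ with this trace is good, and its good children are exactly its stabbing children with the same trace. So $y$ is critical if and only if it has no good child, that is, if and only if $y=q$.

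(b) By (a), the inner loop follows the ancestors of $q$ in $Q_i$ down to the lowest one. The return test then succeeds exactly when $x=q$. This happens on level $D_q$ at the latest, because $q$ is marked there.

(c) We show $W(u\cap R)\le\mathrm{Sum}(u)\le W(u\cap B)$ by induction from the leaves. This is immediate if $u$ is in or out. If $u$ is stabbing, add the inequalities for the children of $q=\mathrm{crit}(u)$. Then use $q\cap B=u\cap B$, which also gives $q\cap R=u\cap R$.

Finally, every cube found during Sum$(u)$ lies in $u$, and the recursive calls are made on disjoint proper subsets of $q$. Hence no cube is found twice. □

### A.2 Counting critical cubes

*Proof of Lemma 8.* By Lemma 7(a), distinct critical cubes have distinct traces, so it suffices to count the traces of stabbing cubes. If $w=0$, there is at most one.

Otherwise, let $s$ be the least power of two with $s\ge\varepsilon w/\sqrt d$. Let $Z$ be the set of all dyadic cubes of side $s$ that meet $B$, whether or not they belong to $Q_0$. Since $B$ has diameter at most $4w$,
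$$|Z|\le(4w/s+2)^d\le(4\sqrt d/\varepsilon+2)^d .$$
A stabbing cube $y$ contains a point of $R$ and a point outside $B$, and these are more than $\varepsilon w$ apart. Its side is thus a power of two exceeding $\varepsilon w/\sqrt d$, so $y$ is a union of cubes of side $s$. Consequently
$$y\cap B=B\cap\bigcup_{z\in Z[y]}z .$$
The nonempty set $Z[y]$ therefore determines the trace, and by Fact 2 it takes fewer than $2|Z|\le C$ values. □

### A.3 Cost of a critical-cube search

Fix $q\in Q_0$. For $M'\subseteq M\subseteq Q_0$, let $V(M,M')$ be the number of ancestors of $q$ in $T(M)$ that lie at or below the lowest ancestor of $q$ in $T(M')$. By Lemma 7(b), a search for $q$ that enters level $i$ visits $V(M_i,M_{i+1})$ nodes there. This includes $i=h$, since $T(\emptyset)$ is the root alone.

**Lemma 13 (One level).** *Fix $M$, and let $M'$ retain the members of $M$ independently, each with probability at least $\rho$. Then $\mathbb E[V(M,M')]\le2/\rho$.*

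*Proof.* Let $x_1\subsetneq\dots\subsetneq x_r=\text{root}$ be the ancestors of $q$ in $T(M)$. For $k<r$, write $x_k=a\vee b$ with $a,b\in M$. The cubes $a\vee q$ and $b\vee q$ are nested and lie in $x_k$. The larger contains both $a$ and $b$, so it equals $x_k$. Thus there are $m_1,\dots,m_{r-1}\in M$, necessarily distinct, with $m_k\vee q=x_k$.

For $j<k<r$, the cubes $m_j$ and $q$ both lie in $x_j$, while $m_k$ does not. So a common ancestor of $m_k$ and either one of them contains all of $x_j$. This gives $m_j\vee m_k=q\vee m_k=x_k$.

Call trial $k<r$ a success if $m_k\in M'$. For $k\ge r$, use fresh independent trials with success probability $\rho$. Let $J$ be the index of the second success, so that $\mathbb E[J]\le2/\rho$. If $J<r$, the two successes put $x_J$ in $T(M')$, and so $V(M,M')\le J$. Otherwise $V(M,M')\le r\le J$. □

*Proof of Lemma 9.* For an integer $t\ge0$, call the pair $(c,t)$ *live* if some cube $y$ of class $c$ has $X_y\ge t$. Let $L_k$ be the number of live pairs with $c\le k$. By construction, the nonempty classes occupy consecutive blocks of levels $\{\beta_c+t:(c,t)\text{ live}\}$, with smaller classes higher up. The lowest block starts at level 0 or 1, and the highest ends at $h$. In particular, $h\le L_K$.

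*Number of levels.* A class $c<K$ has at most $\Lambda/\tau_c$ cubes by Assumption 4, and class $K$ has at most $n<\tau_K^{-2}$ cubes. So every class $c$ has at most $\Lambda\tau_c^{-2}$ cubes. A union bound gives
$$\mathbb E[L_k]\le\sum_{c\le k}\sum_{t\ge0}\min\{1,\Lambda\tau_c^{-2}\rho^t\}=\sum_{c\le k}O\big(1+\log(\Lambda\tau_c^{-2})\big)=\sum_{c\le k}O(2^c)=O(2^k).$$
Let $q=\mathrm{crit}(u)$. For $1\le k\le K$ we have $\theta^{2^{k-1}}\ge n^{-1/2}$, and if also $k=c(q)$, then $\theta^{2^{k-1}}>\hat f_q$. Taking logarithms gives $2^K=O(\log n)$ and $2^{c(q)}=O(1+\ell(q))$; these bounds are trivial when $K=0$ or $c(q)=0$, respectively. Hence
$$\mathbb E[h]=O(\log n)\qquad\text{and}\qquad\mathbb E[L_{c(q)}]=O(1+\ell(q)).$$

*Number of visited nodes.* Define
$$M(c,t):=\{y:c(y)<c\}\cup\{y:c(y)=c,\ X_y\ge t\}.$$
If $(c,t)$ is live, cubes of larger class have depth below $\beta_c$, and cubes of smaller class have depth above $\beta_c+t$. So for $i=\beta_c+t$ we have $M_i=M(c,t)$ and $M_{i+1}=M(c,t+1)$. The search enters no level below $D_q$, so it uses only blocks of classes $c\le c(q)$. The number of nodes it visits is therefore at most
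$$\sum_{c\le c(q)}\ \sum_{t\ge0}\mathbf 1[(c,t)\text{ live}]\cdot V\big(M(c,t),M(c,t+1)\big).$$

Fix $(c,t)$ and condition on $M(c,t)$, which determines whether the pair is live. The set $M(c,t+1)$ retains every member of smaller class. Because the $X_y$ are independent and memoryless, it retains each member of class $c$ independently with probability $\rho$. By Lemma 13, the term for $(c,t)$ has expectation at most $(2/\rho)\Pr[(c,t)\text{ live}]$.

The whole sum thus has expectation at most $(2/\rho)\,\mathbb E[L_{c(q)}]=O(1+\ell(q))$. Each visit takes $O(1)$ time, since a node has at most $2^d$ children on each level. □

### A.4 Space and construction time

*Proof of Lemma 10. Space.* A non-root node $y$ of $Q_i$ is the lowest common ancestor of the nonempty set $M_i[y]$, so that set determines it. By Fact 2, $|Q_i|\le2|M_i|$ for $i\le h$. The total number of nodes is thus at most $2\sum_{i\ge0}|M_i|=2\sum_u(1+D_u)$.

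A cube of class $K$ has $D_u=X_u$. Every other cube has $\hat f_u\ge n^{-1/2}$, so there are at most $\Lambda\sqrt n$ of them, and each has $D_u\le h$. By Lemma 9,
$$\mathbb E\Big[\sum_u(1+D_u)\Big]\le n+\frac{\rho\, n}{1-\rho}+\Lambda\sqrt n\;\mathbb E[h]=O(n).$$

*Time.* Building $Q_0$ with its weights and computing all classes takes $O(n\log n)$ time. Drawing the depths class by class takes $O(n)$ expected time.

Each of $Q_1,\dots,Q_h$ is then built in turn by one postorder traversal of $Q_0$, in which every subtree reports its topmost kept cube, if it has one. A cube is kept if it is the root, is marked, or receives at least two reports. A kept cube takes the reported cubes as its children, links to its copies in $Q_0$ and in the previous level, and reports itself. Any other cube passes on the report it received, if there is one.

Each traversal takes $O(n)$ time, and $\mathbb E[h]=O(\log n)$, so the expected total is $O(n\log n)$. □
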